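# AN EXACT INTEGRABILITY CONDITION FOR WEIGHTED EMPIRICAL PROCESSES WITH SEQUENTIALLY CHOSEN WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider weighted empirical processes of independent observations whose average distribution is uniform on $[0,1]$, when each weight may depend on the earlier observations. Suppose that the conditional covariances converge and that every weight, multiplied by $\sqrt n$, has the law of a given $\xi$ with $E\xi^2=1$. We prove that weak convergence holds for all such arrays if and only if
$$\int_2^\infty \frac{\{E[\xi^2;\,|\xi|>x]\}^{1/2}}{x\sqrt{\log x}}\,dx<\infty .$$
When the integral diverges, we construct weights for which the finite dimensional distributions converge to those of a multiple of the Brownian bridge, while the supremum tends to infinity in probability. We also find, up to absolute constants, the largest asymptotic mean of the supremum under given bounds on the densities and on the number of times the weights are revised.

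AMS 2020 Subject Classification: Primary 60F17; Secondary 60G42, 62G30, 62L05.

Key Words and Phrases: Weighted empirical process, predictable weights, tightness, sequential design, small Lebesgue space.

## 1. Introduction.

Rank and M-estimators of a regression slope are usually analysed through the process
$$W_n(t)=\sum_{j=1}^n d_{n,j}\{1[X_{n,j}\le t]-F_{n,j}(t)\},\qquad 0\le t\le 1. \tag{1.1}$$
Here the $X_{n,j}$ are independent errors with distribution functions $F_{n,j}$, and the $d_{n,j}$ are normalized regressors; see Koul (2002). Ahmad and Lin (1981) allowed the weights to be dependent random variables, independent of the observations. They proved weak convergence when the average of the $F_{n,j}$ is uniform, the covariances converge, and the fourth moments of $\sqrt n\,d_{n,j}$ stay bounded.

Their motivation was sequential sampling. In a sequential experiment, however, a regressor is often chosen after the earlier responses have been seen, and then it depends on the errors. We determine how far the fourth moment assumption can be lowered when independence is relaxed in this way.

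Two special cases are understood. If the weights are independent of the observations, uniformly integrable squares suffice. This follows by conditioning from inequalities for nonrandom weights, such as those of Marcus and Zinn (1984). If the observations are identically distributed, second order conditions suffice even for sequentially chosen weights, by a theorem of Koul and Ossiander (1994). Sufficient entropy conditions for general martingale arrays are given by Nishiyama (2000). We show that second moments no longer suffice once both restrictions are removed. We know of no earlier necessary condition for this problem.

Throughout, the average of the $F_{n,j}$ is uniform, weak convergence refers to $D[0,1]$, and $\|\cdot\|$ is the supremum norm.

Theorem 2.1 gives a sufficient condition, which contains both convergence theorems of Ahmad and Lin. Our main result, Theorem 2.5, shows that this condition is necessary for every prescribed law of the normalized weights with second moment one. A single array of distributions serves for all laws. Consequently, given convergence of the covariances, the function $x^4$ in the moment assumption can be replaced by $x^2\psi(x)$, with $\psi\ge1$ nondecreasing, exactly when $\int^\infty dx/(x\psi(x))<\infty$. Theorem 2.8 is a two-sided estimate that interpolates between the two special cases and the general one.

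The sufficiency proof uses the truncated chaining of Ossiander (1987), as did Koul and Ossiander. The lower bound rests on a binary search. This device is familiar from the failure of uniform martingale laws for half-lines (Rakhlin, Sridharan and Tewari (2015)). Haghtalab, Roughgarden and Shetty (2021) used it in online learning to obtain a factor $\sqrt{\log K}$ for densities bounded by $K$. In those works the distributions are chosen adaptively. Here they are fixed in advance and each weight must have a prescribed law. Lemma 2.6 meets these constraints by hiding the search at a random place and a random time.

## 2. Main Results.

For each $n$ let $\mathcal F_{n,0}\subset\dots\subset\mathcal F_{n,n}$ be $\sigma$-fields. Let $X_{n,j}$ be $\mathcal F_{n,j}$-measurable and independent of $\mathcal F_{n,j-1}$, and assume that
$$n^{-1}\sum_{j=1}^nF_{n,j}(t)=t,\qquad 0\le t\le1. \tag{2.1}$$
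In particular each $F_{n,j}$ has a density. Let the weights be square integrable and *predictable*, that is, let $d_{n,j}$ be $\mathcal F_{n,j-1}$-measurable. We call this a *sequential array*. The setting of Ahmad and Lin is the case in which all weights are $\mathcal F_{n,0}$-measurable.

Put $\xi_{n,j}=\sqrt n\,d_{n,j}$ and
$$T_n(x)=n^{-1}\sum_{j=1}^nE[\xi_{n,j}^2;\ |\xi_{n,j}|>x]. \tag{2.2}$$
The index $n$ is dropped when convenient. The letters $c$ and $C$ denote positive absolute constants.

**THEOREM 2.1.** *Suppose that a sequential array satisfies*
$$\lim_{a\to\infty}\limsup_{n\to\infty}\int_a^\infty\frac{\sqrt{T_n(x)}}{x\sqrt{\log x}}\,dx=0, \tag{2.3}$$
*and that for all $0\le s\le t\le1$,*
$$\sum_{j=1}^n d_{n,j}^2F_{n,j}(s)\{1-F_{n,j}(t)\}\xrightarrow{P}L(s,t), \tag{2.4}$$
*where $L$ is finite and nonrandom. Then $W_n$ converges weakly to a continuous centered Gaussian process with covariance $L$.*

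REMARK. Bounded fourth moments give $T_n(x)=O(x^{-2})$, and hence (2.3). In the second theorem of Ahmad and Lin the squared weights are also uncorrelated, so (2.4) follows there from Chebyshev's inequality.

PROOF. We first put the integral in discrete form. Let
$$x_i=2^{2^i},\qquad v_i=T(x_i)-T(x_{i+1}),\qquad i\ge0,$$
where $T$ is any nonincreasing function tending to zero. With $\kappa=2(\sqrt2-1)\sqrt{\log 2}$,
$$\kappa2^{i/2}\sqrt{T(x_{i+1})}\le\int_{x_i}^{x_{i+1}}\frac{\sqrt{T(x)}}{x\sqrt{\log x}}\,dx\le\kappa2^{i/2}\sqrt{T(x_i)}. \tag{2.5}$$
Since $\sqrt{T(x_i)}\le\sum_{l\ge i}\sqrt{v_l}$, we also have
$$\sum_{i\ge m}2^{i/2}\sqrt{v_i}\le\sum_{i\ge m}2^{i/2}\sqrt{T(x_i)}\le4\sum_{i\ge m}2^{i/2}\sqrt{v_i}. \tag{2.6}$$
Write $v_{n,i}$ for $v_i$ when $T=T_n$. Then (2.3) is equivalent to
$$\lim_{m\to\infty}\limsup_{n\to\infty}\sum_{i\ge m}2^{i/2}\sqrt{v_{n,i}}=0, \tag{2.7}$$
and it implies $\lim_{a}\limsup_nT_n(a)=0$.

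(a) *Finite dimensional distributions.* A linear combination of finitely many values of $W_n$ is a sum of martingale differences bounded by a constant times $|d_{n,j}|$. The sum of their conditional variances converges by (2.4). The Lindeberg condition holds because $T_n(\delta\sqrt n)\to0$ for every $\delta>0$. The martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) and the Cramér–Wold device give the required limit.

(b) *Tightness.* For predictable $h=(h_j)$, let $W^h$ be the process (1.1) with weights $h_j$, and put $v(h)=\sum_jEh_j^2$. For $I=(s,t]$, write $W^h(I)$ and $F_j(I)$ for increments. Let $\mathcal D_k$ be the partition of $(0,1]$ into $2^k$ equal intervals of this form. Put
$$t_k=2^{-k}\lfloor2^kt\rfloor,\qquad \omega_k(w)=\sup_t|w(t)-w(t_k)|.$$
We need three lemmas. The first two do not use (2.1). The first is a martingale form of Nemirovski's inequality; see Pinelis (1994) and Dümbgen et al. (2010).

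**LEMMA 2.2.** *For $k\ge1$, $\ E\max_t|W^h(t_k)|^2\le Ck\,v(h)$.*

PROOF. On $\mathbb R^{2^k+1}$, the $\ell_r$ norm with $r=k+1$ lies between the maximum norm and twice that norm. It satisfies the standard inequality
$$|a+y|_r^2\le|a|_r^2+\langle\nabla|a|_r^2,\,y\rangle+(r-1)|y|_r^2 .$$
Apply this to the successive partial sums of the vector of grid values of $W^h$. The linear terms have mean zero, and the $j$th increment has maximum norm at most $|h_j|$. ‖

**LEMMA 2.3.** *Let $k\ge1$. Suppose that, for a constant $\sigma$, almost surely $\sum_jh_j^2F_j(I)\le\sigma^2|I|$ for all intervals $I$. Then*
$$E\|W^h\|\le C\{\sqrt{k\,v(h)}+\sigma2^{-k/4}\}. \tag{2.8}$$
*If also $\max_j|h_j|\le\sigma2^{-k/2}$, then $E\,\omega_k(W^h)\le C\sigma2^{-k/4}$.*

PROOF. We may take $\sigma=1$. Let $b$ be predictable, with $|b_j|\le|h_j|$.

Suppose first that $|b_j|\le2^{-l/2}$ for all $j$. For $I\in\mathcal D_l$, Rosenthal's inequality for martingales (Hall and Heyde (1980), Theorem 2.12) gives
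$$E|W^b(I)|^4\le C\,E\Big[\Big(\sum_jb_j^2F_j(I)\Big)^2+\sum_jb_j^4F_j(I)\Big]\le C4^{-l}.$$
Summing over $I$ and taking fourth roots, we get
$$E\max_{I\in\mathcal D_l}|W^b(I)|\le C2^{-l/4}. \tag{2.9}$$

Suppose instead that every nonzero $|b_j|$ exceeds $2^{-(l+1)/2}$. Then $\sum_j|b_j|F_j(I)\le2^{(l+1)/2}2^{-l}$ for $I\in\mathcal D_l$. Hence
$$\omega_l(W^b)\le\max_{I\in\mathcal D_l}\sum_j|b_j|\{1[X_j\in I]+F_j(I)\}\le\max_{I\in\mathcal D_l}|W^{|b|}(I)|+3\cdot2^{-l/2}. \tag{2.10}$$

Now put $a_j^l=h_j1[|h_j|\le2^{-l/2}]$ and $b^l=a^l-a^{l+1}$. Then $a^k=\sum_{l\ge k}b^l$, with finitely many nonzero terms at each sample point. Telescoping gives
$$W^{a^k}(t)-W^{a^k}(t_k)=\sum_{l\ge k}\{W^{b^l}(t)-W^{b^l}(t_l)\}+\sum_{l>k}\{W^{a^l}(t_l)-W^{a^l}(t_{l-1})\}.$$
The interval $(t_{l-1},t_l]$ is empty or belongs to $\mathcal D_l$. Apply (2.10) to $b^l$, and (2.9) to $|b^l|$ and $a^l$. This yields $E\,\omega_k(W^{a^k})\le C2^{-k/4}$, which proves the second assertion.

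For the first, let $b=h-a^k$. By (2.10),
$$\|W^h\|\le\max_t|W^h(t_k)|+\omega_k(W^{a^k})+2\max_t|W^{|b|}(t_k)|+3\cdot2^{-k/2}.$$
Lemma 2.2 completes the proof. ‖

**LEMMA 2.4.** *Let $h^i_j=d_j1[x_i<|\xi_j|\le x_{i+1}]$. Then*
$$E\|W^{h^i}\|\le C\{2^{i/2}\sqrt{v_{n,i}}+x_{i+1}^{-1}\}.$$

PROOF. By (2.1), Lemma 2.3 applies with $\sigma=x_{i+1}$. Take $k=2^{i+4}$, so that $2^{-k/4}=x_{i+1}^{-2}$. ‖

Fix $m$ and $k$. When $n\ge2^k$, the weights $d_j1[|\xi_j|\le x_m]$ satisfy both hypotheses of Lemma 2.3 with $\sigma=x_m$. Therefore
$$E\,\omega_k(W_n)\le Cx_m2^{-k/4}+C\sum_{i\ge m}\{2^{i/2}\sqrt{v_{n,i}}+x_{i+1}^{-1}\}.$$
Let $n$, $k$ and $m$ tend to infinity in that order. By (2.7), $\lim_k\limsup_nE\,\omega_k(W_n)=0$.

Almost surely $W_n(0)=0$ and $W_n$ has no jump at a dyadic point. Thus its modulus of continuity at $2^{-k}$ is at most $3\omega_k(W_n)$. Theorem 15.5 of Billingsley (1968) gives tightness and the continuity of the limit. ‖

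We turn to the converse. For a random variable $\xi$ with $E\xi^2=1$, put
$$T(x)=E[\xi^2;\,|\xi|>x],\qquad J(z)=\int_2^z\frac{\sqrt{T(x)}}{x\sqrt{\log x}}\,dx .$$

We say that the weights are *chosen in $B$ rounds* if there are $\mathcal F_0$-measurable integers $0=\tau_0\le\dots\le\tau_B=n$ such that each $d_j1[\tau_{r-1}<j\le\tau_r]$ is $\mathcal F_{\tau_{r-1}}$-measurable. One round is the setting of Ahmad and Lin.

The observations in our example form a contaminated uniform sample. Fix $0<\varepsilon<1$ and an integer $q=q_n$. Divide $(0,1]$ into $q$ equal *cells*, and put $N=\lfloor n/q\rfloor$. Divide the first $Nq$ indices into $N$ consecutive *cycles* of length $q$. If $j$ is the $a$th index of its cycle, let $Q(j)$ be the $a$th cell, and give $X_j$ the density
$$1-\varepsilon+\varepsilon q\,1_{Q(j)}. \tag{2.11}$$
The remaining observations are uniform. Then (2.1) holds. Each law is within $\varepsilon$ of the uniform law in total variation, and each density is at most $q$.

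**THEOREM 2.5.** *Let the observations be given by (2.11), with any fixed $\varepsilon\in(0,1)$ and any $q_n\to\infty$ such that $q_n/n\to0$. Suppose that $E\xi^2=1$ and $J(\infty)=\infty$. Then there are weights $d_{n,j}$, depending only on $X_{n,1},\dots,X_{n,j-1}$ and an independent randomization, such that:*

(i) *every $\sqrt n\,d_{n,j}$ has exactly the law of $\xi$;*

(ii) *Condition (2.4) holds with $L(s,t)=(1-\varepsilon^2)s(1-t)$, and the finite dimensional distributions of $W_n$ converge to those of $(1-\varepsilon^2)^{1/2}$ times a Brownian bridge;*

(iii) *$\sup_tW_n(t)\to\infty$ in probability.*

*Given any positive integers $B_n\to\infty$, the weights can be chosen in at most $B_n$ rounds.*

PROOF. The construction is contained in the following lemma.

**LEMMA 2.6.** *Let $E\xi^2=1$ and $2\le m\le m'$. Let $A_m,\dots,A_{m'}$ be disjoint Borel sets with $A_i\subset\{|x|>x_i\}$, and put $u_i=E[\xi^2;\,\xi\in A_i]$. Let the observations be given by (2.11), where $q_n/n\to0$ and eventually $q_n\ge x_{m'}$.*

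*For all large $n$ there are randomized predictable weights, chosen in at most $2^{m'}$ rounds, with each $\xi_j$ distributed as $\xi$, such that for some random point $\theta$ and some constant $G_n$,*
$$E\{W_n(\theta)-G_n\}^2\le9,\qquad G_n\ge\frac{\sqrt{\varepsilon(1-\varepsilon)}}{11}\sum_{i=m}^{m'}2^{i/2}\sqrt{u_i}. \tag{2.12}$$
*Moreover, there are independent copies $\xi_j'$ of $\xi$ with $P(\xi_j\ne\xi_j')\le2x_m^{-2}$.*

PROOF. Let $\rho$ be the law of $\xi$. Put $\alpha_i=\rho(A_i)$, so that $\alpha_i\le x_i^{-2}$. Discard the indices $i$ with $\alpha_i=0$. If none remains, independent weights will do.

*The schedule.* The search has one *phase* for each remaining $i$, taken in increasing order. Phase $i$ consists of $2^{i-2}$ *stages*. Number all the stages $k=1,\dots,R$. A stage $k$ of phase $i$ has $k<2^{i-1}$. In particular $2\cdot3^R\le x_{m'}\le q$. Put
$$\ell=\Big\lfloor\frac q{2\cdot3^R}\Big\rfloor,\qquad g_k=3^{R-k}\ell,\qquad\text{so that}\quad g_k\ge3^{-k}q/4 .$$
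A stage $k$ of phase $i$ will last for
$$r_k=\lfloor Nq\,\alpha_i2^{-i}/g_k\rfloor$$
cycles. The total duration is at most
$$N\sum_i\alpha_i3^{2^{i-1}}\le N\sum_{i\ge2}(3/16)^{2^{i-1}}<N/2 .$$
Since $N\to\infty$, the numbers $n_k=r_kg_k$ satisfy $n_k/n\to\alpha_i2^{-i}$.

Take $U$ uniform on $\{0,\dots,\lceil N/2\rceil-1\}$ and $V$ uniform on $\{0,\dots,\lceil q/2\rceil-1\}$. Take $\eta_{j,i}$ with law $\rho(\cdot\mid A_i)$. All these variables are independent of each other and of the observations. The stages are run consecutively, starting after cycle $U$. The initial interval $I_0$ consists of the $3^R\ell$ cells that follow the first $V$ cells. There is room for both choices.

*The search.* For $j\le Nq$ let $Y_j=1[X_j\in Q(j)]$. These are Bernoulli variables with common mean $p=\varepsilon+(1-\varepsilon)/q$.

At stage $k$ of phase $i$, divide $I_{k-1}$ into thirds, each made of $g_k$ cells. Call $j$ *active* if it belongs to one of the $r_k$ cycles of this stage and $Q(j)$ lies in the middle third. There are exactly $n_k$ such indices. Give them the weights $d_j=\eta_{j,i}/\sqrt n$, and put
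$$S_k=\sum_{j\text{ active at stage }k}d_j(Y_j-p).$$
Let $I_k$ be the right third of $I_{k-1}$ if $S_k>0$, and the left third otherwise. Finally, let $\theta$ be the left endpoint of $I_R$. Thus, for $j$ active at stage $k$,
$$Q(j)\subset(0,\theta]\ \text{ if }S_k>0,\qquad Q(j)\subset(\theta,1]\ \text{ if }S_k\le0. \tag{2.13}$$

Given $U,V,S_1,\dots,S_{k-1}$, the variable $S_k$ is a sum of $n_k$ independent terms with a common law that does not depend on the conditioning. Hence $U,V,S_1,\dots,S_R$ are independent.

*The law of the weights.* Fix $j$ and a stage $k$ of phase $i$. The cycles of this stage are determined by $U$, and at most $r_k$ values of $U$ put $j$ among them. The position of the middle third within $I_0$ is determined by $S_1,\dots,S_{k-1}$. Given these, at most $g_k$ values of $V$ put $Q(j)$ in that third. By independence,
$$P(j\text{ is active at stage }k)\le\frac{2r_k}N\cdot\frac{2g_k}q\le4\alpha_i2^{-i}.$$
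The probability $\pi_{j,i}$ that $j$ is active in phase $i$ is therefore at most $\alpha_i$. Put $\pi_j=\sum_i\pi_{j,i}$, which is at most $x_m^{-2}$. It follows that
$$\rho_j=\frac1{1-\pi_j}\Big\{\rho-\sum_i\pi_{j,i}\,\rho(\cdot\mid A_i)\Big\}$$
is a probability measure.

Give each inactive index the weight $\eta_{j,0}/\sqrt n$, where the $\eta_{j,0}$ are further independent variables with laws $\rho_j$. These weights play no part in the search. The status of $j$ is determined by $U$, $V$ and variables with smaller indices, so it is independent of $(\eta_{j,i})_i$. Hence $\xi_j$ has law $\rho$.

The total variation distance from $\rho_j$ to $\rho$ is at most $\pi_j$. Independently for different $j$, couple $\eta_{j,0}$ to a variable $\xi_j'$ of law $\rho$ with error probability at most $\pi_j$. Then $P(\xi_j\ne\xi_j')\le2\pi_j$.

Let $\mathcal F_0$ be generated by all the auxiliary variables, and let $\mathcal F_j=\mathcal F_0\vee\sigma(X_1,\dots,X_j)$. The weights are predictable. They are chosen in $R$ rounds, a new round beginning with each stage after the first.

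*The value at $\theta$.* Let $\mathcal G$ be generated by $\mathcal F_0$ and the $Y_j$ of the active indices. The weights and $\theta$ are $\mathcal G$-measurable. For fixed values of the auxiliary variables, an atom of $\mathcal G$ prescribes the values of $Y_j$ on a fixed set of indices. Given $\mathcal G$, the $X_j$ are therefore independent. The inactive ones keep their laws, and an active one is uniform on $Q(j)$ or on its complement, according to $Y_j$.

If $t$ is an endpoint of a cell and $\chi=1[Q(j)\subset(0,t]]$, then
$$P(X_j\le t\mid Y_j)-F_j(t)=(Y_j-p)\Big\{\chi-\frac{t-\chi/q}{1-1/q}\Big\}=\frac q{q-1}(Y_j-p)(\chi-t).$$
Together with (2.13), this gives
$$W_n(\theta)=\frac q{q-1}\Big\{\sum_kS_k^+-\theta\sum_kS_k\Big\}+Z,\qquad EZ^2\le\frac14\sum_jEd_j^2=\frac14,$$
where $Z=W_n(\theta)-E[W_n(\theta)\mid\mathcal G]$.

The $S_k$ are independent and centered, and $\sum_kES_k^2\le1/4$. Thus $\sum_k(S_k^+-ES_k^+)$ and $\theta\sum_kS_k$ both have $L^2$ norm at most $1/2$. This proves the first part of (2.12), with
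$$G_n=\frac q{q-1}\sum_kES_k^+ .$$

For a stage of phase $i$,
$$ES_k^2=\frac{n_k\,p(1-p)\,u_i}{n\alpha_i}\sim p(1-p)2^{-i}u_i .$$
The law of $\eta_{j,i}$ is fixed and square integrable, and $p(1-p)$ is bounded away from zero. So Lindeberg's theorem applies to $S_k$, and uniform integrability gives $ES_k^+\sim(ES_k^2/2\pi)^{1/2}$. Since $p(1-p)\ge\varepsilon(1-\varepsilon)(1-1/q)$, summing over the $2^{i-2}$ stages of each phase gives
$$\liminf_nG_n\ge\frac{\sqrt{\varepsilon(1-\varepsilon)}}{4\sqrt{2\pi}}\sum_i2^{i/2}\sqrt{u_i}.$$
As $4\sqrt{2\pi}<11$, the lemma is proved. ‖

Now take $A_i=\{x_i<|x|\le x_{i+1}\}$. By (2.5) and (2.6), $\sum_i2^{i/2}\sqrt{u_i}=\infty$. For each $m\ge2$ choose $m'$ so that the lower bound in (2.12) is at least $m$.

Choose increasing integers $n(m)$ such that, for all $n\ge n(m)$, the lemma applies with these $m,m'$ and $B_n\ge2^{m'}$. Use the $m$th construction when $n(m)\le n<n(m+1)$, and independent weights when $n<n(2)$. Then (i) holds. So does (iii), because
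$$P\{\sup_tW_n(t)\le m/2\}\le36/m^2,\qquad n(m)\le n<n(m+1).$$

It remains to prove (ii). Both $\xi_j$ and $\xi_j'$ have law $\rho$, and $\max_jP(\xi_j\ne\xi_j')\to0$. Hence $\max_jE|\xi_j^2-\xi_j'^2|\to0$. By the weak law of large numbers for the $\xi_j'^2$ with bounded coefficients, the sum in (2.4) differs by $o_P(1)$ from $n^{-1}\sum_jF_j(s)\{1-F_j(t)\}$. This average tends to
$$\int_0^1\{(1-\varepsilon)s+\varepsilon1[y\le s]\}\{(1-\varepsilon)(1-t)+\varepsilon1[y>t]\}\,dy=(1-\varepsilon^2)s(1-t).$$
Finally $T_n(\delta\sqrt n)=T(\delta\sqrt n)\to0$, so part (a) of the proof of Theorem 2.1 applies. ‖

**COROLLARY 2.7.** *Consider sequential arrays that satisfy (2.4).*

(i) *Let $E\xi^2=1$. Then $W_n$ converges weakly for every such array in which all $\xi_{n,j}$ have the law of $\xi$ if and only if $J(\infty)<\infty$.*

(ii) *Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing. Then $W_n$ converges weakly for every such array with*
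$$\limsup_n\max_jE\,\xi_{n,j}^2\psi(|\xi_{n,j}|)<\infty$$
*if and only if $\int_1^\infty dx/(x\psi(x))<\infty$.*

PROOF. Part (i) combines Theorems 2.1 and 2.5.

The integral in (ii) converges exactly when $\sum_i2^i/\psi(x_i)$ does. In that case (2.7) follows from
$$\Big(\sum_{i\ge m}2^{i/2}\sqrt{v_{n,i}}\Big)^2\le\Big(\sum_{i\ge m}\frac{2^i}{\psi(x_i)}\Big)\Big(\sum_i\psi(x_i)v_{n,i}\Big).$$

If the series diverges, the converse of the Cauchy–Schwarz inequality provides $w_i\ge0$ with $\sum\psi(x_i)w_i<\infty$ and $\sum2^{i/2}\sqrt{w_i}=\infty$. Normalize so that $\sum w_i=1$. Let $P(\xi=x_i)=w_i/x_i^2$, with the remaining mass at zero. Then $E\xi^2=1$, $E\xi^2\psi(\xi)<\infty$ and $J(\infty)=\infty$. Apply Theorem 2.5. ‖

REMARK. The function $x^4$ can thus be replaced by one that equals $x^2\log x\,(\log\log x)^\gamma$ for large $x$ exactly when $\gamma>1$.

The condition in (i) describes a known function space. Let $M(u)=\int_0^u\xi^*(y)^2dy$, where $\xi^*$ is the decreasing rearrangement of $|\xi|$. Then $T(x)\le M(x^{-2})$ and $M(x^{-4})\le x^{-2}+T(x)$. Hence $J(\infty)<\infty$ if and only if
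$$\int_0^1\frac{\sqrt{M(u)}}{u\sqrt{\log(e/u)}}\,du<\infty .$$
This says that $\xi$ belongs to the small Lebesgue space $L^{(2}$; see Fiorenza and Karadzhov (2004).

It differs from the condition $\int_0^\infty P(|\xi|>x)^{1/2}dx<\infty$, which is exact for the classical multiplier central limit theorem (Ledoux and Talagrand (1986)). For example, let $P(\xi=x_i)$ be proportional to $2^{-i}i^{-2}x_i^{-2}$ for $i\ge1$, with the remaining mass at zero. Then the Ledoux–Talagrand condition holds and $E\xi^2\log^+\xi<\infty$, but $J(\infty)=\infty$.

Our last theorem measures the effect of limiting either the number of rounds or the heterogeneity of the observations.

**THEOREM 2.8.** *Let $E\xi^2=1$, $B\in\{1,2,\dots,\infty\}$ and $1\le K\le\infty$. Let $\Gamma_n$ be the supremum of $E\|W_n\|$ over all sequential arrays in which every $\xi_{n,j}$ has the law of $\xi$, the weights are chosen in at most $B$ rounds, and all densities are at most $K$. Put $z=\max\{2,\min(2^B,K)\}$. Then*
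$$c\{1+J(z)\}\le\liminf_n\Gamma_n\le\sup_n\Gamma_n\le C\{1+J(z)\}.$$

PROOF. Suppose first that $z<\infty$, and define $m$ by $x_m\le z<x_{m+1}$.

(a) *Upper bound.* We claim that for weights of the form $h_j=d_j1[|\xi_j|>x]$,
$$E\|W^h\|\le C\sqrt{v(h)\log z}. \tag{2.14}$$
Either $B\le\log_2z$ or $K\le z$.

Suppose that $B\le\log_2z$. For nonrandom weights, symmetrize and arrange the observations in increasing order. Doob's inequality then gives $E\|W^h\|\le4(\sum h_j^2)^{1/2}$. Apply this conditionally in each round and add. The Cauchy–Schwarz inequality gives the bound $4\sqrt{Bv(h)}$.

Suppose that $K\le z$. By scaling, take $v(h)=1$. The terms with $|h_j|>1$ contribute at most $\sum_jE[|h_j|;|h_j|>1]\le1$, so we may assume that $|h_j|\le1$ and $v(h)\le1$. Put $j$ in group $r$ if
$$r-1<h_1^2+\dots+h_j^2\le r .$$
Membership is predictable, the squared weights in a group add to at most 2, and the expected number of nonempty groups is at most 2. The event that a given group begins at index $j$ belongs to $\mathcal F_{j-1}$. Conditionally on this event, apply (2.8) to the group with $\sigma^2=2K$ and $k=\lceil2\log_2(2K)\rceil$. The resulting bound is $C\sqrt{\log(2K)}$. Summing over groups proves (2.14).

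Now split the weights according to the size of $|\xi_j|$. For $|\xi_j|\le2$, use (2.8) with $\sigma=2$ and $k=1$. For $2<|\xi_j|\le x_m$, use Lemma 2.4. For $|\xi_j|>x_m$, use (2.14). By (2.5),
$$E\|W_n\|\le C\Big\{1+\sum_{i=0}^m2^{i/2}\sqrt{T(x_i)}\Big\}\le C\{1+J(z)\}.$$

(b) *Lower bound.* Take uniform observations and independent weights, independent of the observations. Then $E|W_n(1/2)|\to(2\pi)^{-1/2}$, so $\liminf\Gamma_n\ge c$. This settles the case $m<2$.

For $m\ge2$, apply Lemma 2.6 with phases $2,\dots,m$, with $\varepsilon=1/2$ and with $q_n=x_m$. Take $A_i=\{x_i<|x|\le x_{i+1}\}$ for $i<m$, and $A_m=\{|x|>x_m\}$. The densities are at most $x_m\le K$, and there are at most $2^m\le B$ rounds.

Since $T(x_i)=\sum_{l=i}^mu_l$ for $2\le i\le m$, inequality (2.5) and the argument for (2.6) give
$$J(z)\le C+C\sum_{i=2}^m2^{i/2}\sqrt{u_i}.$$
By (2.12), $\liminf\Gamma_n\ge cJ(z)-C$. Combined with $\liminf\Gamma_n\ge c$, this proves the lower bound.

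If $z=\infty$, use Lemma 2.4 for every $i$ in (a), and let $m\to\infty$ in (b). ‖

REMARK. If the number of rounds or the densities stay bounded as $n\to\infty$, then (2.14) can replace Lemma 2.4 in the proof of tightness. Theorem 2.1 then holds with (2.3) weakened to $\lim_a\limsup_nT_n(a)=0$. Theorem 2.5 shows that this weakening fails as soon as both bounds are allowed to tend to infinity, however slowly.

## REFERENCES

AHMAD, I.A. and LIN, P.-E. (1981). Weak convergence of weighted empirical processes with random weights. Technical Report 025, Department of Mathematical Sciences, King Fahd University of Petroleum and Minerals.

BILLINGSLEY, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

DÜMBGEN, L., VAN DE GEER, S.A., VERAAR, M.C. and WELLNER, J.A. (2010). Nemirovski's inequalities revisited. *Amer. Math. Monthly*, 117, 138–160.

FIORENZA, A. and KARADZHOV, G.E. (2004). Grand and small Lebesgue spaces and their analogs. *Z. Anal. Anwendungen*, 23, 657–681.

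HAGHTALAB, N., ROUGHGARDEN, T. and SHETTY, A. (2021). Smoothed analysis with adaptive adversaries. *Proc. 62nd IEEE Symp. Foundations of Computer Science*, 942–953.

HALL, P. and HEYDE, C.C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

KOUL, H.L. (2002). *Weighted Empirical Processes in Dynamic Nonlinear Models*, 2nd ed. Springer, New York.

KOUL, H.L. and OSSIANDER, M. (1994). Weak convergence of randomly weighted dependent residual empiricals with applications to autoregression. *Ann. Statist.*, 22, 540–562.

LEDOUX, M. and TALAGRAND, M. (1986). Conditions d'intégrabilité pour les multiplicateurs dans le TLC banachique. *Ann. Probab.*, 14, 916–921.

MARCUS, M.B. and ZINN, J. (1984). The bounded law of the iterated logarithm for the weighted empirical distribution process in the non-i.i.d. case. *Ann. Probab.*, 12, 335–360.

NISHIYAMA, Y. (2000). Weak convergence of some classes of martingales with jumps. *Ann. Probab.*, 28, 685–712.

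OSSIANDER, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.*, 15, 897–919.

PINELIS, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1679–1706.

RAKHLIN, A., SRIDHARAN, K. and TEWARI, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 161, 111–153.
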